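# MINIMAX ESTIMATORS FOR SCALE MIXTURES OF NORMALS WITH UNKNOWN SCALE: NONMONOTONE SHRINKAGE FACTORS AND LARGER SHRINKAGE CONSTANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the location vector of a $p$-variate scale mixture of normals, $p\ge 3$, under a known quadratic loss. The mixing variable $v$ has a known distribution with finite mean, and the unknown scale has an independent estimator with a known standardized distribution and finite variance. The minimaxity theorems of Strawderman (1974), Berger (1975) and Tan and Gleser (1992) require a nondecreasing shrinkage function $r(u)$ for which $r(u)/u$ is nonincreasing. We prove that the last requirement can be deleted with no loss in the bound on $r$. We also replace that bound, which is proportional to $1/Ev^{-1}$, by a weaker integral condition which does not need $Ev^{-1}<\infty$. The supremum of $r$ can then come arbitrarily close to a constant proportional to $Ev$, which no bounded nondecreasing $r(u)$ can exceed without losing minimaxity. An application to control variates is given.

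*Key words and phrases:* Minimax estimators, Baranchik estimators, scale mixture of normals, unknown scale, Gaussian quadratic forms, control variates.

## 1. Introduction

This paper enlarges the class of minimax estimators obtained by Tan and Gleser (1992) for an elliptical location problem with unknown scale. The observation $z$ follows the two-stage model

$$z\mid v\sim N_p(\theta,\tau^2v\Sigma),\qquad v\sim F. \tag{1.1}$$

Here $p\ge3$, the parameters $\theta$ and $\tau^2>0$ are unknown, $\Sigma$ is a known positive definite matrix, and $F$ is a known distribution on $(0,\infty)$ with finite mean. The multivariate $t$ with finite variance, the contaminated normal and the multivariate Laplace distributions are of this type.

The earlier work is most easily described when $\tau^2=1$ and $\Sigma=I$, with squared error loss and estimators $(1-r(u)/u)z$, $u=z'z$. In the normal case Baranchik (1970) proved minimaxity for nondecreasing $r$ with $0\le r\le2(p-2)$. For mixtures there are two standard sufficient conditions on a nonnegative nondecreasing $r$:

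$$r\le \frac{2(p-2)}{Ev^{-1}}\quad\text{and}\quad \frac{r(u)}u\ \text{ is nonincreasing}, \tag{1.2}$$

$$r\le 2(p-2)\,\frac{Ev^{1-p/2}}{Ev^{-p/2}}. \tag{1.3}$$

Condition (1.2) is due to Strawderman (1974). Berger (1975) extended it to general $\Sigma$ and quadratic loss, and also obtained (1.3). Bravo and MacGibbon (1988) and Tan and Gleser (1992) gave versions of (1.2) for unknown scale, the latter with the two-argument shrinkage function of Strawderman (1973).

The bound (1.3) is the smaller one. For the $t$ distribution with $k$ degrees of freedom it is $k/(k+p-2)$ times the bound in (1.2). Its advantage is that it asks nothing of $r(u)/u$, and for this reason it is used in the Bayes minimax results of Maruyama (2003) and Fourdrinier *et al.* (2008). Brandwein and Strawderman ((2012), Section 3.2) discuss this trade-off. Monotonicity of $r(u)/u$ is also assumed by Bock (1985) and by Marchand and Strawderman (2020); see Maruyama and Takemura (2008) for a table of known conditions. Neither (1.2) nor (1.3) allows any shrinkage when $Ev^{-1}=\infty$. The existence results of Brown (1966) and the tail minimaxity results of Berger (1976) are of a different kind, being driven by the behavior of the risk for large $|\theta|$.

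In Section 2 we show that there is no trade-off: the bound in (1.2) suffices without any condition on $r(u)/u$. This holds for every $p\ge3$, every $\Sigma$ and every quadratic loss, and the scale may be known or independently estimated. To our knowledge the result is new even for known scale and $\Sigma=I$. It is the simplest case of Theorem 2.1, which also allows $r$ to rise above the bound in (1.2), toward $2(p-2)Ev$. Theorem 2.2 shows that neither of these two constants can be increased.

Section 3 applies the results to control variates, and Section 4 contains some comments. The Gaussian inequalities on which the proofs rest are in the Appendix, the main one being Lemma A.1.

## 2. Minimax estimators

Let $w>0$ be independent of $z$, and suppose that $W=w/\tau^2$ has a known distribution with $EW^2<\infty$. Tan and Gleser take $W\sim\chi^2_m/(m+2)$, for which $EW=EW^2$. Known scale corresponds to $W\equiv1$. The loss is

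$$L(\delta;\theta,\tau^2)=(\delta-\theta)'Q(\delta-\theta)/\tau^2, \tag{2.1}$$

with $Q$ known and positive definite. The estimator $z$ is minimax and has constant risk, so an estimator is minimax exactly when its risk never exceeds that of $z$. We consider

$$\delta_r(z,w)=\Big(I_p-\frac{r(u,w)}{u}\,Q^{-1}\Sigma^{-1}\Big)z,\qquad u=\frac{z'\Sigma^{-1}Q^{-1}\Sigma^{-1}z}{w}, \tag{2.2}$$

where $r$ is a nonnegative Borel function. Theorem 2.1 of Tan and Gleser (1992) gives minimaxity when $W\sim\chi^2_m/(m+2)$, $Ev^{-1}<\infty$, $\sup_u r(u,w)$ is a constant not exceeding $2(p-2)/Ev^{-1}$, and

$$\begin{aligned}&\text{(i) } r(u,w)/u\text{ is nonincreasing in }u,\\ &\text{(ii) } r(u,w)\text{ is nondecreasing in }u,\\ &\text{(iii) } r(u,w)\text{ is nonincreasing in }w.\end{aligned} \tag{2.3}$$

Let $c_1\ge\dots\ge c_p>0$ be the eigenvalues of $C=Q^{-1/2}\Sigma^{-1}Q^{-1/2}$, and put

$$K=\operatorname{tr}C+\tfrac23(p-2)^2c_1,\qquad \omega(x)=\begin{cases}e^{-x},&0\le x\le1,\\ 1/(ex),&x\ge1.\end{cases}$$

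With $M(0)=1/Ev^{-1}$, read as $0$ when $Ev^{-1}=\infty$, define for $t>0$ and $u\ge0$

$$M(t)=\frac{E[v\,\omega(Kv/t)]}{E[\omega(Kv/t)]},\qquad \alpha(u)=2(p-2)\,\frac{E[W\,M(uW)]}{EW^2}. \tag{2.4}$$

By Lemma A.3, $\alpha(u)$ is nondecreasing and $\alpha(u)/u$ is nonincreasing. The function $\alpha$ runs from

$$\alpha(0)=\frac{2(p-2)}{Ev^{-1}}\,\frac{EW}{EW^2}\qquad\text{to}\qquad \alpha(\infty)=2(p-2)\,Ev\,\frac{EW}{EW^2}.$$

In the chi-square case $\alpha(0)$ is the bound of Tan and Gleser.

**THEOREM 2.1.** *Suppose that $p\ge3$, $Ev<\infty$, $EW^2<\infty$, and that $w$ and $z$ are independent. Let $r(u,w)=\psi(u)q(u,w)$, where $0\le q\le1$ is a Borel function which is nondecreasing in $u$ and nonincreasing in $w$, and $\psi:[0,\infty)\to[0,\infty)$ is nondecreasing and right continuous. If*

$$\psi(u)^2\le\int_{[0,u]}\alpha(x)\,d\psi(x)\qquad\text{for all }u\ge0, \tag{2.5}$$

*where $d\psi$ has mass $\psi(0)$ at the origin, then $\delta_r$ is minimax under (2.1).*

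The constant function $\psi\equiv\alpha(0)$ satisfies (2.5), which gives the following.

**COROLLARY 2.1.** *Under the same distributional assumptions, $\delta_r$ is minimax whenever $r$ satisfies* (ii) *and* (iii) *of (2.3) and $0\le r\le\alpha(0)$.*

*Note.* Corollary 2.1 already contains the theorem of Tan and Gleser, with (i) and the chi-square assumption removed. Condition (2.5) says that each value of $\psi$ is at most the average of $\alpha$ over the points where $\psi$ has risen so far. It holds in particular if $\psi\le\alpha/2$, because $\psi(u)^2\le\int_{[0,u]}2\psi\,d\psi$.

**PROOF OF THEOREM 2.1.** Put $X=Q^{-1/2}\Sigma^{-1}z/\tau$ and $\eta=Q^{-1/2}\Sigma^{-1}\theta/\tau$, so that $X\mid v\sim N_p(\eta,vC)$. We may take $W$ independent of $(X,v)$. Define

$$S=|X|^2,\qquad H=X'C^{-1}(X-\eta)/S .$$

Then $u=S/W$ and $Q^{1/2}(\delta_r-\theta)/\tau=C^{-1}(X-\eta)-(Wr/S)X$. Hence the risk of $z$ minus the risk of $\delta_r$ is

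$$\Delta(\eta)=2E[WrH]-E[W^2r^2/S]. \tag{2.6}$$

Write $E_v$ for expectation given $v$. The variable $S/(vc_p)$ is at least as large as a noncentral $\chi_p^2$ variable, so $E_vS^{-1}\le1/\{(p-2)vc_p\}$. Therefore

$$E_v|H|\le c_p^{-1}(v\operatorname{tr}C)^{1/2}(E_vS^{-1})^{1/2}$$

is bounded in $v$, and $H$ is integrable. By (2.5), $\psi\le\alpha(\infty)$. Thus the first term of (2.6) is absolutely convergent, which justifies the uses of Fubini's theorem below.

We decompose $\psi$ into steps, a device related to the integral expression of risk differences in Kubokawa (1994). For $0<\lambda<\psi(\infty)$ let $u_\lambda=\inf\{u:\psi(u)\ge\lambda\}$, and put

$$g_\lambda(s,W)=q(s/W,\tau^2W)\,1\{s\ge u_\lambda W\}.$$

This function is nondecreasing in $s$, and nonincreasing in $W$ and in $\lambda$. Since $q^2\le q$,

$$r=\int_0^{\psi(\infty)}g_\lambda(S,W)\,d\lambda,\qquad r^2\le\int_0^{\psi(\infty)}2\lambda\,g_\lambda(S,W)\,d\lambda. \tag{2.7}$$

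Let $G_\lambda(W)=E[g_\lambda(S,W)/S\mid W]$ and $\Gamma(\lambda)=E[W^2G_\lambda(W)]$. Lemma A.4, applied for fixed $W$, gives

$$E[g_\lambda(S,W)H\mid W]\ge(p-2)\,M(u_\lambda W)\,G_\lambda(W).$$

Both $M(u_\lambda W)/W$ and $G_\lambda(W)$ are nonnegative and nonincreasing in $W$. The covariance inequality, under the distribution of $W$ reweighted by $W^2$, yields

$$2E[Wg_\lambda H]\ge2(p-2)E\Big[W^2\,\frac{M(u_\lambda W)}{W}\,G_\lambda(W)\Big]\ge\alpha(u_\lambda)\Gamma(\lambda).$$

Together with (2.7), this gives

$$2E[WrH]\ge\int_0^{\psi(\infty)}\alpha(u_\lambda)\Gamma(\lambda)\,d\lambda,\qquad E[W^2r^2/S]\le\int_0^{\psi(\infty)}2\lambda\,\Gamma(\lambda)\,d\lambda. \tag{2.8}$$

To compare the two integrals, we first show that

$$\int_0^\ell\alpha(u_\lambda)\,d\lambda\ge\ell^2\qquad\text{for }0\le\ell\le\psi(\infty). \tag{2.9}$$

At $\ell=\psi(u)$ this is (2.5), after the change of variable $x=u_\lambda$. By taking limits it also holds at $\ell=\psi(u-)$ and at $\ell=\psi(\infty)$, where $\psi(0-)=0$. Every other $\ell$ lies in a jump interval $[\psi(u-),\psi(u)]$. On that interval the left side of (2.9) is affine and the right side is convex, so (2.9) holds there too.

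Finally, $\Gamma$ is nonincreasing, so each set $\{\lambda:\Gamma(\lambda)>x\}$ is empty or is an interval with left endpoint $0$. By (2.9), the integral of $\alpha(u_\lambda)$ over such a set is at least the integral of $2\lambda$. Integrating over $x>0$ (Hardy's lemma) shows that the first integral in (2.8) is at least the second. Hence the second term of (2.6) is finite and $\Delta(\eta)\ge0$. □

The next result shows that both ends of $\alpha$ are sharp. Part (a) is the familiar calculation at the origin. Part (b) is in the spirit of Berger (1976); we prove it without smoothness or further moment assumptions.

**THEOREM 2.2.** *Make the distributional assumptions of Theorem 2.1, and let $r\ge0$ depend only on $u$.*

(a) *If $r\equiv a>\alpha(0)$, then $\delta_r$ is not minimax.*

(b) *If $r$ is nondecreasing with finite limit $a>\alpha(\infty)$, then $\delta_r$ is not minimax.*

(c) *If $r(u)=a\min(u/u_0,1)$ with $a,u_0>0$, then $\delta_r$ is minimax provided that*

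$$a\le\frac1{u_0}\int_0^{u_0}\alpha(x)\,dx. \tag{2.10}$$

*For each $a<\alpha(\infty)$ this holds for all sufficiently large $u_0$.*

**PROOF.** (a) At $\eta=0$ we have $E_vS^{-1}=\gamma/v$ for a constant $\gamma>0$. By (2.6) and (A.1) with $T=0$,

$$\Delta(0)=a\gamma\{2(p-2)EW-a\,EW^2\,Ev^{-1}\}<0 .$$

(b) Since $u$ has no atoms, we may take $r$ right continuous. Define $u_\lambda$ as before with $\psi=r$, and let $f_v$ be the density of $S$ given $v$. By (2.6), (2.7) and (A.1), $\Delta=I+J$, where

$$I(\eta)=E\Big[\frac{2(p-2)vWr-W^2r^2}{S}\Big],\qquad J(\eta)=4\int_0^aE[vWf_v(u_\lambda W)]\,d\lambda\ \ge0 .$$

Apply Lemma A.5 with $j=2$ and dominated convergence to the positive term of $I$, and Fatou's lemma to the negative term. This gives

$$\limsup_{|\eta|\to\infty}|\eta|^2I(\eta)\le a\,EW^2\{\alpha(\infty)-a\}<0 .$$

Minimaxity would therefore force $J(\eta)\ge\epsilon|\eta|^{-2}$ for some $\epsilon>0$ and all large $|\eta|$. Then $\int|\eta|^{2-p}J(\eta)\,d\eta=\infty$.

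On the other hand, let $Z\sim N_p(0,I)$ and let $\sigma$ denote surface measure. For $T>0$,

$$\int|\eta|^{2-p}f_v(T)\,d\eta=\frac1{2\sqrt T}\int_{|x|^2=T}E\big|x+(vC)^{1/2}Z\big|^{2-p}\,d\sigma(x).$$

By Lemma A.5 with $j=p-2$, this is bounded uniformly in $v$ and $T$; also $f_v(0)=0$. Since $E[vW]<\infty$, it follows that $\int|\eta|^{2-p}J(\eta)\,d\eta<\infty$, a contradiction.

(c) Take $q\equiv1$ and $\psi=r$. For $0<u\le u_0$, condition (2.5) reads

$$\frac a{u_0}\le\frac1{u^2}\int_0^u\alpha(x)\,dx=\int_0^1\frac{\alpha(ux)}u\,dx .$$

The right side is nonincreasing in $u$, so only $u=u_0$ needs to be checked, and that is (2.10). Both sides of (2.5) are constant for $u\ge u_0$. The average in (2.10) tends to $\alpha(\infty)$ as $u_0\to\infty$. □

Two examples show that Theorem 2.1 is new even for estimators which satisfy all of (2.3). In both, $Q=\Sigma^{-1}$ and $W\sim\chi^2_m/(m+2)$.

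*Example 1.* Taking $u_0=a$ in (2.10) shows that the positive-part estimator $(1-a/u)^+z$ is minimax if $a^2\le\int_0^a\alpha(x)\,dx$. For every nondegenerate $F$ this holds for some $a>\alpha(0)$.

Indeed, $M(t)>M(0)$ for large $t$, and $W$ has unbounded support, so $\alpha(u)>\alpha(0)$ for all $u>0$. If $\alpha(0)>0$, the inequality is therefore strict at $a=\alpha(0)$, and it persists for slightly larger $a$. If $\alpha(0)=0$, it holds for all small $a>0$, because $\alpha(u)/u\to\infty$ as $u\downarrow0$ by Lemma A.3 and monotone convergence.

*Example 2.* Let $v$ be gamma with shape $\nu$ and scale 1; the case $\nu=1$ gives the multivariate Laplace distribution. Since $e^x\omega(x)$ is nondecreasing, the covariance inequality gives

$$M(t)\ge \frac{E[ve^{-Kv/t}]}{E[e^{-Kv/t}]}=\frac{\nu}{1+K/t}.$$

Under the distribution of $W$ reweighted by $W$, the mean of $1/W$ is $(m+2)/m$. Jensen's inequality then gives $\alpha(u)\ge2(p-2)\nu u/(u+K')$, where

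$$K'=\frac{m+2}{m}\Big\{p+\frac23(p-2)^2\Big\}.$$

By the Note, the estimator

$$\Big(1-\frac{(p-2)\nu}{u+K'}\Big)z$$

is minimax for every $\nu>0$. The bound in (1.2) is $2(p-2)(\nu-1)^+$. It excludes this estimator when $\nu<2$, and it excludes all shrinkage when $\nu\le1$.

## 3. Application to variance reduction with control variates

We use the setting of Tan and Gleser ((1992), Section 3). A simulation produces $n$ independent, jointly normal copies of a response $y$ and a $p$-vector $x$ of controls, with nonsingular joint covariance matrix. The mean $\mu_x$ and covariance matrix $\Sigma_{xx}$ of $x$ are known, and the mean $\mu_y$ is to be estimated.

Let $\beta$ and $\sigma_{yy\cdot x}$ be the slope and residual variance in the regression of $y$ on $x$. Let $b$ and $s$ be the least squares slope and the residual sum of squares. For a square integrable function $\tilde b$ of $(b,s)$, put

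$$\hat\mu(\tilde b)=\bar y-\tilde b'(\bar x-\mu_x).$$

Since $(\bar y,\bar x)$ is independent of $(b,s)$, this estimator is unbiased, and

$$\operatorname{Var}\hat\mu(\tilde b)=\frac{\sigma_{yy\cdot x}}n\Big[1+\frac{E(\tilde b-\beta)'\Sigma_{xx}(\tilde b-\beta)}{\sigma_{yy\cdot x}}\Big]. \tag{3.1}$$

Put $k=n-p$. By normal regression theory (Muirhead (1982); Tan and Gleser (1992)), $s\sim\sigma_{yy\cdot x}\chi^2_{k-1}$ is independent of $b$. Moreover, $b$ follows (1.1) with $\theta=\beta$, $\tau^2=\sigma_{yy\cdot x}$, $\Sigma=\Sigma_{xx}^{-1}$ and $v^{-1}\sim\chi^2_k$. Define

$$w=\frac{s}{k+1},\qquad u=\frac{b'\Sigma_{xx}b}{w},\qquad b_r=\Big(1-\frac{r(u,w)}u\Big)b .$$

Let $\alpha$ be given by (2.4) for this $v$, with $C=I_p$ and $W\sim\chi^2_{k-1}/(k+1)$.

**THEOREM 3.1.** *Let $p\ge3$ and $k=n-p\ge3$. If $r$ satisfies the conditions of Theorem 2.1, then $\hat\mu(b_r)$ is unbiased and $\operatorname{Var}\hat\mu(b_r)\le\operatorname{Var}\hat\mu(b)$ for all parameter values. This applies to every $r$ satisfying* (ii) *and* (iii) *of (2.3) with $0\le r\le2(p-2)/k$. For each $0<a<2(p-2)/(k-2)$, it also applies to $r=a\min(u/u_0,1)$ with $u_0$ sufficiently large.*

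**PROOF.** The loss in (3.1) is (2.1) with $Q=\Sigma_{xx}$. Also $Ev^{-1}=k$, $Ev=1/(k-2)$ and $EW=EW^2$. Apply Theorem 2.1, Corollary 2.1 and Theorem 2.2(c). □

The earlier bound, in the present normalization, is $2(p-2)/k$. The new ceiling is larger by the factor $k/(k-2)$, which is 3 for $k=3$ and 2 for $k=4$. The gain is thus greatest when the number of controls is close to the number of replications.

## 4. Comments

1. Theorem 2.1 gives a weak inequality between risks. If $r$ satisfies its conditions and is nonzero with positive probability, then $\delta_{\lambda r}$ is strictly better than $z$ for every $0<\lambda<1$. This is because (2.6) gives $\Delta_{\lambda r}=\lambda\Delta_r+\lambda(1-\lambda)E[W^2r^2/S]$.

2. The gap between (1.2) and (1.3) has a simple source. For any $g\ge0$, the function $v^{p/2}E_vg(X)$ is nondecreasing in $v$, and the covariance inequality then gives (1.3). Strawderman (1974) and Berger (1975) lower the exponent from $p/2$ to 1 by using the monotonicity of $r(u)/u$. Lemma A.1 shows that the exponent 1 is correct even for a step function $r$.

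3. Condition (2.5) is sufficient, and we do not claim that it is necessary. Only the endpoints of $\alpha$ are shown to be sharp. The constant $K$, which governs how quickly $\alpha$ moves between them, has not been optimized.

4. Independence of $w$ and $z$ is used in the proof. Models in which $z$ and a residual vector share the same mixing variable are different, and are reviewed by Brandwein and Strawderman ((2012), Section 4).

## Appendix

Throughout, $X\mid v\sim N_p(\eta,vC)$, and $S$ and $H$ are as in Section 2. After a rotation we may assume $C=\operatorname{diag}(c_1,\dots,c_p)$. Let $\phi_v$ be the density of $X$ given $v$, and put

$$A_T(v)=E_v[S^{-1};S\ge T],\qquad f_v(T)=\frac1{2\sqrt T}\int_{|x|^2=T}\phi_v\,d\sigma,\qquad f_v(0)=0 .$$

Thus $f_v$ is the continuous density of $S$ given $v$. We have $v\nabla\phi_v=-C^{-1}(x-\eta)\phi_v$ and $\operatorname{div}(x/|x|^2)=(p-2)/|x|^2$. The divergence theorem on $\{|x|^2\ge T\}$ therefore gives a form of the identity of Stein (1981):

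$$E_v[H;S\ge T]=(p-2)\,v\,\tilde A_T(v),\qquad \tilde A_T(v)=A_T(v)+\frac{2}{p-2}f_v(T). \tag{A.1}$$

The case $T=0$ follows by letting $T\downarrow0$.

**LEMMA A.1.** *For every $\eta$, $C$ and $T\ge0$, the function $vA_T(v)$ is nondecreasing in $v$.*

For $T=0$ this follows from the inequality of Anderson (1955). For $T>0$ the integrand is not unimodal, and we argue differently.

**PROOF.** Let $T>0$. Since $C$ may be replaced by any positive multiple, it suffices to prove $A_T(1)+A_T'(1)\ge0$.

*Step 1: a formula for the derivative.* The integrand $S^{-1}1\{S\ge T\}$ is even in each coordinate. We may thus replace $\phi_v$ by its average over all sign changes of the coordinates. At $v=1$ this average is

$$\rho(x)=\prod_{i=1}^p(2\pi c_i)^{-1/2}e^{-(x_i^2+\eta_i^2)/(2c_i)}\cosh(\eta_ix_i/c_i).$$

Write $S=|x|^2$, and put

$$b_i=\eta_ix_i\tanh(\eta_ix_i/c_i),\qquad B=\sum_ib_i,\qquad D=B-S .$$

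Then

$$x_i\,\partial_ib_i\ge b_i\ge0,\qquad c_ix_i\,\partial_i\log\rho=b_i-x_i^2,\qquad x'C\nabla\rho=D\rho .$$

By the heat equation, $A_T'(1)=\frac12\int_{S>T}S^{-1}\operatorname{div}(C\nabla\rho)\,dx$. One integration by parts gives

$$A_T(1)+A_T'(1)=\int_{S>T}\frac{B\rho}{S^2}\,dx-\frac1{2T^{3/2}}\int_{S=T}D\rho\,d\sigma. \tag{A.2}$$

We shall bound the surface integral by the volume integral.

*Step 2: a vector field.* Put

$$k_1=\min\{c_1,\max(c_2,b_1)\},\qquad k_i=c_i\quad(i\ge2).$$

Then $k_1$ is a locally Lipschitz function of $x_1$ with $x_1k_1'\ge0$ almost everywhere, and $k_1=\max_ik_i$. For $x\neq0$ define

$$N=\sum_ik_ix_i^2,\qquad \xi=\frac{(k_1x_1,\dots,k_px_p)'}{2N}.$$

Then $\xi'\nabla S=1$, and almost everywhere

$$\begin{aligned}
2N\operatorname{div}\xi&=\sum_ik_i-\frac2N\sum_ik_i^2x_i^2+x_1k_1'\Big(1-\frac{k_1x_1^2}N\Big)\ \ge\ c_2-k_1,\\
2N\,\xi'\nabla\log\rho&=D-\Big(1-\frac{k_1}{c_1}\Big)(b_1-x_1^2)\ \ge\ D-\Big(1-\frac{k_1}{c_1}\Big)b_1,\\
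2N\,\xi'\nabla B&=\sum_ik_ix_i\,\partial_ib_i\ \ge\ k_1b_1 .
\end{aligned}$$

Set $e=(1-k_1/c_1)b_1+k_1-c_2$. Almost everywhere on $\{D>0\}$, these three bounds give

$$\frac{\operatorname{div}(\rho D\xi)}\rho=\xi'\nabla B-1+D(\xi'\nabla\log\rho+\operatorname{div}\xi)\ge-1+\frac{D^2-eD+k_1b_1}{2N}. \tag{A.3}$$

In every case $e\le2\sqrt{k_1b_1}$:

- If $b_1\le c_2$, then $k_1=c_2$ and $e\le b_1\le\sqrt{k_1b_1}$.
- If $c_2\le b_1\le c_1$, then $k_1=b_1$ and $e\le2b_1=2\sqrt{k_1b_1}$.
- If $b_1\ge c_1$, then $k_1=c_1$ and $e\le c_1\le\sqrt{k_1b_1}$.

The numerator in (A.3) is therefore at least $(D-\sqrt{k_1b_1})^2$. Hence $\operatorname{div}(\rho D\xi)\ge-\rho$ almost everywhere on $\{D>0\}$.

*Step 3: the divergence theorem.* Let $\Psi=\rho D^+\xi/S$. Since $D\le|\eta||x|-|x|^2$, this field has bounded support, and it is Lipschitz on $\{S\ge T\}$. Almost everywhere on $\{D>0\}$,

$$\operatorname{div}\Psi\ge-\frac\rho S-\frac{\rho D}{S^2}=-\frac{B\rho}{S^2}.$$

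Almost everywhere on $\{D\le0\}$ we have $\operatorname{div}\Psi=0$, so the same bound holds there. Since $\xi'x=1/2$, the divergence theorem gives

$$\frac1{2T^{3/2}}\int_{S=T}D^+\rho\,d\sigma=-\int_{S>T}\operatorname{div}\Psi\,dx\le\int_{S>T}\frac{B\rho}{S^2}\,dx .$$

So (A.2) is nonnegative. □

**LEMMA A.2.** *For $T>0$ and $0<v<v'$,*

$$\tilde A_T(v')\ge\frac{A_T(v)}{1+K(v'-v)/T}.$$

**PROOF.** Put $d=v'-v$. A $N_p(\eta,v'C)$ vector is the sum of a $N_p(\eta,vC)$ vector and an independent vector $(dC)^{1/2}Z$, where $Z\sim N_p(0,I)$. Condition on the first summand being $x$. Let $S_x=|x+(dC)^{1/2}Z|^2$, and let $f^x$ be its continuous density. Averaging $f^x(T)$ over $x$ gives $f_{v'}(T)$. The contributions from $|x|^2<T$ are nonnegative, so it suffices to show, for $|x|^2\ge T$, that

$$|x|^2\Big\{E[S_x^{-1};S_x\ge T]+\frac2{p-2}f^x(T)\Big\}\ge\frac1{1+Kd/T}. \tag{A.4}$$

Let $P=\Pr(S_x<T)$. This event implies $x'C^{1/2}Z<0$, so $P\le1/2$. With $a=1+d\operatorname{tr}C/T$ we have $ES_x\le a|x|^2$. The Cauchy–Schwarz inequality then gives

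$$|x|^2E[S_x^{-1};S_x\ge T]\ge(1-P)^2/a .$$

Next we use the Gaussian isoperimetric inequality (Borell (1975); Sudakov and Tsirel'son (1978)): if a Borel set has standard normal probability $P$, then its $\epsilon$-neighborhood has probability at least $\Phi(\Phi^{-1}(P)+\epsilon)$. As $\sqrt{S_x}$ is $\sqrt{c_1d}$-Lipschitz in $Z$, letting $\epsilon\downarrow0$ gives

$$2\sqrt{c_1dT}\,f^x(T)\ge\Phi'(\Phi^{-1}(P))\ge\sqrt{2/\pi}\,P .$$

The last step uses the concavity of $\Phi'\circ\Phi^{-1}$ on $[0,1/2]$.

Define $\kappa>0$ by $\kappa^{-2}=\frac\pi2(p-2)^2c_1d/T$, and put $t=a\kappa$. The left side of (A.4) is then at least $\{(1-P)^2+tP\}/a$.

Let $\gamma=2/5$, so that $\gamma+\sqrt\gamma\ge1$. Since $P\le1/2$,

$$P^2+\frac{\gamma(1-P)^2}{t^2}\ge P^2+\frac{\gamma}{4t^2}\ge \frac{P\sqrt\gamma}{t}.$$

Consequently

$$\{(1-P)^2+tP\}\Big(1+\frac\gamma{t^2}\Big)\ge1-2P+P\Big(t+\frac{\gamma+\sqrt\gamma}t\Big)\ge1 .$$

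The left side of (A.4) is thus at least $1/\{a+\gamma/(a\kappa^2)\}\ge1/(a+\gamma\kappa^{-2})$. Since $\pi/5<2/3$, we have $a+\gamma\kappa^{-2}\le1+Kd/T$, which proves (A.4). □

**LEMMA A.3.** *The function $M(t)$ is nondecreasing and $M(t)/t$ is nonincreasing. As $t\to\infty$, $M(t)\to Ev$. As $t\downarrow0$, $M(t)\to M(0)$ and $M(t)/t\to\infty$.*

**PROOF.** We have $\omega(x)=\exp\{-\int_0^x\min(1,1/y)\,dy\}$. For $0<t<t'$ it follows that

$$\frac{\omega(Kv/t')}{\omega(Kv/t)}=\exp\int_{K/t'}^{K/t}\min(vy,1)\,\frac{dy}y .$$

This ratio is nondecreasing in $v$, so $M(t)\le M(t')$ by the covariance inequality. It lies in $[1,t'/t]$, so $M(t')\le(t'/t)M(t)$.

As $t\to\infty$, $\omega(Kv/t)\uparrow1$, which gives the first limit. For the others put $x=Kv/t$, and write

$$M(t)=\frac{E[x\omega(x)]}{E[v^{-1}x\omega(x)]},\qquad\frac{M(t)}t=\frac{E[x\omega(x)]}{K\,E[\omega(x)]}.$$

As $t\downarrow0$ we have $x\omega(x)\uparrow1/e$ and $\omega(x)\downarrow0$. Both limits follow by monotone and bounded convergence. □

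**LEMMA A.4.** *Let $t\ge0$, and let $g\ge0$ be bounded and nondecreasing on $[0,\infty)$ with $g=0$ on $[0,t)$. Then, with the convention $0\cdot\infty=0$,*

$$E[g(S)H]\ge(p-2)\,M(t)\,E[g(S)/S].$$

**PROOF.** Fix $T>0$ and write $\omega_T(v)=\omega(Kv/T)$. We first show that

$$\frac{\tilde A_T(v')}{\omega_T(v')}\ge\frac{A_T(v)}{\omega_T(v)}\qquad\text{for }v<v'. \tag{A.5}$$

Put $x=Kv/T$ and $x'=Kv'/T$. If $x\ge1$, then $\omega_T$ is proportional to the reciprocal of its argument on $[v,v']$, and (A.5) follows from Lemma A.1. If $x<1$, then $1+y-x\ge\max(1,y)$ for $y\ge x$. Hence

$$\frac{\omega(x)}{\omega(x')}\ge\exp\int_x^{x'}\frac{dy}{1+y-x}=1+x'-x,$$

and (A.5) follows from Lemma A.2.

Let $v_0=M(T)$ and $\Lambda=\sup_{v\le v_0}A_T(v)/\omega_T(v)$, which is finite because $A_T\le1/T$. For $v\le v_0$,

$$v\tilde A_T(v)-v_0A_T(v)\ge(v-v_0)A_T(v)\ge\Lambda(v-v_0)\omega_T(v).$$

For $v>v_0$, by (A.5),

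$$v\tilde A_T(v)-v_0A_T(v)\ge(v-v_0)\tilde A_T(v)\ge\Lambda(v-v_0)\omega_T(v).$$

By the definition of $M(T)$, the common lower bound has $F$-expectation zero. In view of (A.1),

$$E[H;S\ge T]\ge(p-2)\,M(T)\,E[S^{-1};S\ge T]. \tag{A.6}$$

Since $H$ is integrable and $M(T)\ge M(0)$, letting $T\downarrow0$ gives (A.6) for $T=0$ as well.

Now write $g(s)=\int_0^\infty1\{g(s)>\lambda\}\,d\lambda$. Each nonempty set $\{g>\lambda\}$ is a half-line with endpoint $T\ge t$, and $S$ has no atoms. Apply (A.6) to each such half-line, use $M(T)\ge M(t)$, and integrate over $\lambda$. □

**LEMMA A.5.** *Let $0<j<p$ and $Z\sim N_p(0,I)$. Then $|x|^jE|x+(vC)^{1/2}Z|^{-j}$ is bounded in $(x,v)$, and for fixed $v$ it tends to $1$ as $|x|\to\infty$.*

**PROOF.** Put $Y=x+(vC)^{1/2}Z$. On $\{|Y|\ge|x|/2\}$ the ratio $|x|^j/|Y|^j$ is at most $2^j$, and this part tends to 1 by bounded convergence. On $\{|Y|<|x|/2\}$ the density of $Y$ is at most a constant times $v^{-p/2}e^{-|x|^2/(8c_1v)}$. This part therefore contributes at most a constant times $(|x|^2/v)^{p/2}e^{-|x|^2/(8c_1v)}$, which is bounded and tends to zero. □
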